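# EXACT AND EFFICIENT INFERENCE FOR GENERALIZED *L*- AND *M*-FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

For a $U$-statistic with bounded kernel we construct a randomized $p$-value that is exactly uniform whenever the kernel has mean zero, for every population and every sample size. It is monotone in the kernel values and, in the nondegenerate case, lies within $O_p(n^{-1/2})$ of the Studentized normal $p$-value. Consequently $U$-quantiles, and generalized $M$-functionals with bounded monotone scores, have exact randomized confidence bounds and exactly median-unbiased estimators. These are asymptotically efficient under the usual differentiability and nondegeneracy conditions. The construction also gives an exactly similar randomized test for the nonparametric Behrens–Fisher problem. In the other direction, an $L$-functional is a generalized $M$-functional of some degree only if its weight measure is a point mass or has a polynomial density. For all others, including trimmed means, expected shortfall and the interquartile range, every similar test has constant power.

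*Key words and phrases.* Generalized $L$-statistics, $U$-quantiles, Hodges–Lehmann estimator, median unbiasedness, similar tests, Stein's method, elicitability.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on an arbitrary measurable space, and let $h(x_1,\dots,x_m)$ be a symmetric real kernel. Write $H_F$ for the distribution function of $h(X_1,\dots,X_m)$, and $H_n$ for the empirical distribution function of the ordered kernel values

$$W_{n,1}\le\cdots\le W_{n,N},\qquad N=\binom nm. \tag{1.1}$$

Serfling (1984) studied linear combinations of these values, the generalized $L$-statistics, and proposed generalized $M$-statistics alongside them. His class contains both the mean of (1.1), which is a $U$-statistic, and its median, of which the Hodges–Lehmann estimator is the leading example.

The two have parallel asymptotic theories, but only the mean has an exact one. If $h$ is unbiased for a parameter, then the $U$-statistic is unbiased for every $n$ and, given a finite variance, is efficient when $F$ is unrestricted (Halmos, 1946; Hoeffding, 1948).

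Suppose instead that $h$ is *median*-unbiased. The median of (1.1) is then asymptotically efficient, but in general it is not median-unbiased. For $h=\max(x_1,x_2)$, $n=3$ and continuous $F$, it falls below its target with probability $2^{-3/2}$. Exactness can be restored by evaluating $h$ on disjoint blocks and using the sign test, but this loses efficiency: one third is lost for $h=(x_1+x_2)/2$ at a symmetric density. The signed-rank interval that accompanies the estimator of Hodges and Lehmann (1963) is efficient, but its exactness rests on symmetry.

We show that both properties can be had at once, and we determine which $L$-functionals admit exact inference at all.

1. A Studentized $U$-statistic with bounded kernel becomes an *exact* pivot after a random perturbation of order $1/n$, the order of the influence of one observation (Theorem 3.1). The construction depends only on $n$, $m$ and the observed kernel values.

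2. Every quantile of $H_F$, and every root of a bounded monotone score, has exact randomized confidence bounds at all levels, for all $n\ge m$ and all $F$. At regular, nondegenerate $F$ they agree to first order with the efficient large-sample bounds (Theorem 3.2). In particular, a value $W_{n,k}$ of suitably chosen random rank is exactly median-unbiased for the median of $H_F$, and is efficient at such $F$ (Corollary 3.1).

3. An $L$-functional whose weight is neither a point mass nor a polynomial density admits no nontrivial exact inference at any sample size. Nor is it the minimizer of an expected loss involving finitely many observations (Theorem 4.1).

Earlier finite-sample methods provide less than items 1 and 2. Romano and Wolf (2000) gave conservative, asymptotically efficient intervals for a bounded mean, and Waudby-Smith and Ramdas (2024) treat that problem by martingales. Conservative intervals for $U$-statistics follow from concentration inequalities (Nguyen, 2019), and Schlag (2008) obtains valid tests by pairing observations. Conservatism cannot yield median unbiasedness, which constrains one probability from both sides.

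The permutation tests of Chung and Romano (2016) for two-sample $U$-statistics are exact when the two populations coincide and asymptotically valid otherwise. The recent confidence sequences of Cai, Hu and Li (2026) are also asymptotic. Optimal median-unbiased estimators are known in certain parametric families (Pfanzagl, 1979).

Item 3 was known for loss functions of one observation and positive weights, where only means and quantiles survive (Kou and Peng, 2016; Wang and Ziegel, 2015; see also Gneiting, 2011). Casalaina-Martin, Frongillo, Morgan and Waggoner (2017) introduced elicitation from several observations and connected it with algebraic level sets. That connection is the starting point of Section 4.

Our construction joins two classical ideas. One is to obtain similar tests by adding an unbiased estimator of zero to a constant (Wijsman, 1958; Linnik, 1968). The leave-out form of such estimators appears in Hoeffding (1977). The other is the method of Stein (1972) for locally dependent sums (Chen and Shao, 2004). Stein's method ordinarily bounds the expectation of a remainder. Here the remainder is kept and built into the randomization. The difficulty is to show that the result is a distribution function, monotone in the data, for *every* possible sample.

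Section 2 gives the formulation, Sections 3 and 4 the results and proofs, and Section 5 some complements.

## 2. Generalized *M*-functionals: scores, exact bounds, and a corrected pivot

A *score of degree $m$* is a measurable function $\psi(x_1,\dots,x_m;t)$ with $|\psi|\le1$ that is symmetric in the $x_i$, and nondecreasing and right-continuous in $t$. With $I$ ranging over the $m$-subsets of $\{1,\dots,n\}$, put

$$\Lambda_F(t)=E_F\psi(X_1,\dots,X_m;t),\qquad \Lambda_n(t)=N^{-1}\sum_I\psi(X_I;t).$$

We call $\theta$ a *root* at $F$ if $\Lambda_F(\theta-)\le0\le\Lambda_F(\theta)$. A *generalized $M$-functional* on a class of distributions is a functional whose value is the unique root of some fixed score. The corresponding statistic is $T_n=\inf\{t:\Lambda_n(t)\ge0\}$. The score $\mathbf 1\{h\le t\}-p$ has the $p$-quantiles of $H_F$ as its roots and gives $T_n=H_n^{-1}(p)$.

An *exact bound of level $u$* for $\theta=T(F)$ is a possibly randomized statistic $\hat\theta\in[-\infty,\infty]$ such that

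$$P_F(\theta<\hat\theta)\le u\le P_F(\theta\le\hat\theta) \tag{2.1}$$

for all $F$ under consideration. For $u=\frac12$ this is median unbiasedness.

Scores arise necessarily. If $\hat\theta$ satisfies (2.1) and uses $m$ observations, then the symmetrization of

$$P(\hat\theta\le t\mid x_1,\dots,x_m)-(1-u) \tag{2.2}$$

is a score with root $\theta$. Thus a single exact bound, at one level and one sample size, is enough to bring the results of Section 3 into play.

We define the pivot for an arbitrary array $a=(a_I)\in[-1,1]^N$. Put

$$x_I=a_I\Big/\binom{n-1}{m-1},\qquad S=\sum_Ix_I,\qquad d_i=\sum_{I\ni i}x_I,\qquad V=\sum_{i=1}^nd_i^2 .$$

Then $S$ is $n/m$ times the average of the array, and $S/\sqrt V$ is a Studentized $U$-statistic. Let $S_I$ and $V_I$ be the values of $S$ and $V$ after all entries $a_J$ with $J\cap I\ne\emptyset$ have been replaced by zero.

Fix $L\ge1$. Let $Z$ be standard normal and $\xi$ an independent standard Cauchy variable. For $v\ge0$, denote by $\Psi(\cdot,v)$, $f(\cdot,v)$ and $y=y(v,u)$ the distribution function, density and $u$-quantile of $\sqrt v\,Z+L\xi$. Define

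$$\kappa(s,v,u)=P(s+L\xi\le y),\qquad g(s,v,u)=\int_0^1f\big(\tau s-y,\;v(1-\tau^2)\big)\,d\tau. \tag{2.3}$$

The function $g$ is positive and bounded. Subscripts $s,v,u$ on $g$, $\kappa$ and $y$ denote partial derivatives, with $y$ always regarded as a function of $(v,u)$.

Since $\partial_v\Psi=\frac12\partial_y^2\Psi$, integrating the $\tau$-derivative of $\Psi(\tau s-y,v(1-\tau^2))$ over $[0,1]$ gives

$$s\,g-v\,g_s=u-\kappa . \tag{2.4}$$

This is Stein's equation, and (2.3) is its semigroup solution (Barbour, 1990).

The approximate pivot $\Psi(S+L\xi,V)$ has conditional distribution function $\kappa(S,V,\cdot)=u-(Sg-Vg_s)$. We replace this function by

$$\Pi(u\mid a)=u-\sum_Ix_I\,g(S_I,V_I,u),\qquad 0<u<1. \tag{2.5}$$

## 3. Exactness and efficiency

Let $U$ be uniform on $(0,1)$ and independent of the data, and put $B=L/\min(U,1-U)$.

**THEOREM 3.1.** *For each $m$ there is a constant $L_m$ such that the following hold for all $L\ge L_m$ and all $n\ge m$.*

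(i) *For every array $a$, $\Pi(\cdot\mid a)$ is a continuous, strictly increasing distribution function on $(0,1)$. It is continuous and strictly decreasing in each $a_I$. Hence*

$$Q(a)=\Pi^{-1}(U\mid a)$$

*is continuous and increasing in $a$.*

(ii) *We have $Q(a)=\Psi(S+\eta,V)$, where for each $a$ the density of $\eta$ lies between $\frac12$ and $\frac32$ times that of $L\xi$. Moreover $|\eta|\le B$, and when $V>0$,*

$$\big|Q(a)-\Phi(S/\sqrt V)\big|\le B/\sqrt V. \tag{3.1}$$

(iii) *Let $a$ be random, with each $a_I$ independent of the family $(a_J:J\cap I=\emptyset)$. If $Ea_I=0$ for all $I$, then $Q(a)$ is exactly uniform on $(0,1)$. If all $Ea_I\ge0$, then $P(Q\le u)\le u$. If all $Ea_I\le0$, then $P(Q\le u)\ge u$.*

For the next two results take $L=L_m$. Given a score, let $a_I(t)=\psi(X_I;t)$ and define

$$\hat\theta_u=\inf\{t:Q(a(t))\ge u\}.$$

These bounds are nondecreasing in $u$.

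**THEOREM 3.2.** *Let $\psi$ be a score of degree $m$, and let $\theta$ be a root at $F$.*

(i) *For every $n\ge m$ and $0<u<1$, the bound $\hat\theta_u$ satisfies (2.1). If $\Lambda_F$ is continuous at $\theta$, both probabilities in (2.1) equal $u$.*

(ii) *For every sample,*

$$\inf\{t:\Lambda_n(t)\ge -mB/n\}\le\hat\theta_{1/2}\le\inf\{t:\Lambda_n(t)\ge mB/n\}.$$

(iii) *Suppose that $\Lambda_F'(\theta)$ exists and is positive, and that $\zeta=\operatorname{Var}E[\psi(X_1,\dots,X_m;\theta)\mid X_1]>0$. Put $\sigma=m\sqrt\zeta/\Lambda_F'(\theta)$. Then $\sqrt n(T_n-\theta)\to_dN(0,\sigma^2)$ and, for each fixed $u$,*

$$\hat\theta_u=T_n+\Phi^{-1}(u)\,\sigma n^{-1/2}+o_p(n^{-1/2}).$$

Here $\sigma^2$ is the variance of the influence curve, which is the information bound when $F$ is unrestricted. Exactness therefore costs nothing to first order. No estimate of $\Lambda_F'(\theta)$ is needed.

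The bounds $\hat\theta_u$ can be infinite, as can those of the randomized sign test. For medians this is avoidable.

**COROLLARY 3.1.** *For every kernel $h$ and every $n\ge m$ there is a random rank $k$ such that $W_{n,k}$ is median-unbiased for each median $\theta$ of $H_F$, for every $F$. If $H_F'(\theta)>0$ and $\operatorname{Var}P(h\le\theta\mid X_1)>0$, then $W_{n,k}=H_n^{-1}(\frac12)+o_p(n^{-1/2})$.*

The proofs rest on three lemmas. Constants implied by $\lesssim$ and $O(\cdot)$ depend at most on $m$. In particular, they do not depend on $L\ge1$, $n$, $a$ or $u$.

**LEMMA 3.1.** *The points $(S_I,V_I)$ lie within distance $O(1)$ of $(S,V)$. For any twice continuously differentiable $\varphi(s,v)$,*

$$\Big|\sum_Ix_I\varphi(S_I,V_I)-(S\varphi-V\varphi_s)(S,V)\Big|\lesssim\sup\Big\{|\varphi_s|+(1+v)\big(|\varphi_v|+|\varphi_{ss}|+|\varphi_{sv}|+|\varphi_{vv}|\big)\Big\},$$

*where the supremum is over the segments joining $(S,V)$ to these points.*

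**PROOF.** Counting subsets gives $\sum_{I\ni i}|x_I|\le1$, and $\sum_{I\ni i,j}|x_I|\le m/n$ for $i\neq j$. Hence $|d_i|\le1$, $V\le n$ and $\sum_I|x_I|\le n$.

Put $\delta_I=S-S_I$ and $\gamma_I=V-V_I$. Let $e_{jI}$ be the sum of the $x_J$ with $j\in J$ and $J\cap I\ne\emptyset$. Then $e_{jI}=d_j$ for $j\in I$, and $e_{jI}=O(1/n)$ otherwise. Also

$$\delta_I=\sum_{i\in I}d_i+O(1/n),\qquad \gamma_I=2\sum_jd_je_{jI}-\sum_je_{jI}^2 .$$

Since $\sum_j|d_j|\le\sqrt{nV}$, it follows that

$$\delta_I^2+\gamma_I^2+\sum_je_{jI}^2\lesssim\sum_{i\in I}d_i^2+\frac{1+V}n\lesssim1 .$$

The middle expression, multiplied by $|x_I|$ and summed over $I$, is $O(1+V)$. This controls the second-order terms of Taylor's formula at $(S,V)$.

For the first-order terms we have $\sum_Ix_I\delta_I=V+O(1)$. Interchanging sums gives

$$\sum_Ix_I\sum_jd_je_{jI}=\sum_Jx_J\,\delta_J\sum_{j\in J}d_j=O(1+V),$$

so $\sum_Ix_I\gamma_I=O(1+V)$. The assertion follows. □

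In the next two lemmas, write

$$M=L+|y|+\sqrt v,\qquad \lambda=\min(1/L,\;M/v),\qquad \rho=\big(L^2+(s-y)^2\big)^{1/2},$$

with $\lambda=1/L$ when $v=0$. Note that

$$1/M\le\lambda\le1,\qquad(1+v)\lambda\le2M,\qquad\rho\ge1. \tag{3.2}$$

**LEMMA 3.2.** *For $1\le k\le3$ we have $|\partial_v^ky|\lesssim\lambda^{2k-1}$ and $|\partial_v^ky_u|\lesssim\lambda^{2k}y_u$.*

**PROOF.** Put $f_j=(\partial_y^jf)/f$. We first show that $|f_j|\lesssim\lambda^j$ for each fixed $j$. The $j$th derivative of the density of $L\xi$ is at most a constant times $L^{-j}$ times that density. Convolution preserves this inequality, so $|f_j|\lesssim L^{-j}$.

For $v>0$, the ratio $f_j$ is $\pm v^{-j/2}$ times the conditional mean of the $j$th Hermite polynomial of $Z$, given $\sqrt vZ+L\xi=y$. By symmetry take $y_0=y/\sqrt v\ge0$. The conditional density of $Z$ is proportional to the normal density times a decreasing function of $|Z-y_0|$. Comparison with the interval $[y_0,y_0+1]$ gives, for $\tau\ge0$,

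$$P(|Z|>y_0+1+\tau\mid y)\le\frac{2\{1-\Phi(y_0+1+\tau)\}}{\Phi(y_0+1)-\Phi(y_0)}\lesssim e^{-\tau^2/2}.$$

Hence $|f_j|\lesssim v^{-j/2}(1+y_0)^j\le(M/v)^j$, as required.

Implicit differentiation and the heat equation give $y_u=1/f$ and $y_v=-f_1/2$. Along the curve $y=y(v,u)$,

$$\frac{d}{dv}\log y_u=\frac{f_1^2-f_2}2,\qquad \frac{df_j}{dv}=\frac{f_{j+2}-f_jf_2-f_1f_{j+1}+f_1^2f_j}{2}.$$

If $f_j$ is assigned weight $j$, each differentiation raises the total weight by two. Both bounds follow. □

In particular, $\rho$, $y_u$ and $1+v$ change by bounded factors when $(s,v)$ moves a bounded distance.

**LEMMA 3.3.** *Uniformly in $s\in\mathbb R$, $v\ge0$ and $0<u<1$,*

$$|g_s|+|g_v|+|g_{ss}|+(1+v)\Big(|g_{sv}|+|g_{vv}|+\sum_{j+k=3}|\partial_s^j\partial_v^kg|\Big)\lesssim\rho^{-2}, \tag{3.3}$$

$$|g_{us}|+(1+v)\big(|g_{uv}|+|g_{uss}|+|g_{usv}|+|g_{uvv}|\big)\lesssim y_u\,\rho^{-2}. \tag{3.4}$$

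**PROOF.** *An integral representation.* Insert

$$f(x,v)=\pi^{-1}\operatorname{Re}\int_0^\infty e^{iwx-Lw-vw^2/2}\,dw$$

into (2.3), and substitute $r=\tau w$, $q=(1-\tau)w$. With $z=L-i(s-y)$, so that $|z|=\rho$, we obtain

$$g=\frac1\pi\operatorname{Re}\int_0^\infty\!\!\int_0^\infty\frac{e^{\Theta}}{w}\,dq\,dr,\qquad w=r+q,\qquad \Theta=-rz-q(L+iy)-v\Big(rq+\frac{q^2}2\Big).$$

We may differentiate under the integral. Each $s$-derivative produces a factor $ir$.

After differentiating, rotate the $r$-contour through the angle $\pm\pi/8$, with sign opposite to that of $\arg z$. Rotate the $q$-contour through $\pm\pi/8$, with sign opposite to that of $\arg(L+iy)$. This is legitimate, since the integrands are analytic and exponentially decreasing in these sectors, with at worst an integrable singularity at the origin. On the new rays $|w|\asymp|r|+|q|$, and $rq$ and $q^2$ have arguments of size at most $\pi/4$. Thus, for an absolute constant $c>0$,

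$$|e^{-rz}|\le e^{-c\rho|r|},\qquad |e^{\Theta+rz}|\lesssim e^{-c(M+v|r|)|q|}. \tag{3.5}$$

*Derivatives in $s$ alone.* By (3.5), for $j\ge1$,

$$|\partial_s^jg|\lesssim\int_0^\infty\frac{r^{j-1}e^{-c\rho r}}{M+vr}\,dr .$$

Therefore $|g_s|\lesssim1/(M\rho)$, $|g_{ss}|\lesssim1/(M\rho^2)$ and $(1+v)|g_{sss}|\lesssim\rho^{-2}$.

It remains to improve the bound on $g_s$. If $|s|\le3M$, then $\rho\le4M$, so already $|g_s|\lesssim\rho^{-2}$. If $|s|>3M$, then $\rho\asymp|s|$ and $v|g_s|\lesssim1$, so (2.4) gives $g\lesssim1/\rho$. Differentiating (2.4) yields $sg_s=vg_{ss}-g-\kappa_s$, where $\kappa_s=-L/(\pi\rho^2)$. The right side is $O(1/\rho)$, and again $|g_s|\lesssim\rho^{-2}$.

*Mixed derivatives.* For $1\le k\le3$, let $\mathcal D$ be either $\partial_v^k$ or $(\lambda/y_u)\,\partial_u\partial_v^{k-1}$, the factor $\lambda/y_u$ being applied after differentiation. Then $\mathcal De^\Theta=\Gamma e^\Theta$, where $\Gamma$ is a sum of products of derivatives of $\Theta$ whose orders add up to $k$.

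We have $\Theta_v=-iy_vw-q(r+q/2)$. Every other derivative of $\Theta$ in $(v,u)$ is $-iw$ times the same derivative of $y$. Attach the factor $\lambda/y_u$ to the derivative containing $u$, if there is one. By Lemma 3.2, a derivative of order $l$ then has the form $w\omega$, where

$$|\omega|\lesssim(\lambda+|q|)\lambda^{2l-2},\qquad|\partial_r\omega|\lesssim\lambda^{2l-2}.$$

Consequently

$$|\Gamma/w|\lesssim(\lambda+|q|)^k(\lambda+|r|+|q|)^{k-1},\qquad |\partial_r(\Gamma/w)|\lesssim(\lambda+|q|)^{k-1}(\lambda+|r|+|q|)^{k-1}.$$

Put $A(r)=\int(\Gamma/w)\,e^{\Theta+rz}\,dq$. From (3.2) and (3.5),

$$|A(r)|\lesssim\frac{\lambda^k(\lambda+|r|)^{k-1}}{M+v|r|},\qquad |A'(r)|\lesssim\frac{\lambda^{k-1}(\lambda+|r|)^{k-1}}{M}. \tag{3.6}$$

In the second bound, the factor $vq$ that comes from differentiating the exponential is absorbed by $v\lambda\le M$. Now

$$\partial_s^j\mathcal Dg=\pi^{-1}\operatorname{Re}\int(ir)^jA(r)e^{-rz}\,dr .$$

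It follows that

$$|\partial_s^j\mathcal Dg|\lesssim\frac{\lambda^k}{M\rho^2}\quad(j=1,2),\qquad(1+v)|\partial_s^2\mathcal Dg|\lesssim\frac{\lambda}{\rho^2}\quad(k=1). \tag{3.7}$$

*Derivatives not involving $s$.* In all the remaining cases $\mathcal D$ contains a $v$-derivative. We claim that

$$|g_v|\lesssim\frac1{M\rho^2},\qquad |\mathcal Dg|\lesssim\frac{\lambda^2}{M\rho^2}\quad(k=2,3). \tag{3.8}$$

If $\rho\lambda\le1$, then (3.6) gives $|\mathcal Dg|\lesssim\lambda^k/(M\rho^k)$, which suffices. If $\rho\lambda>1$, integration by parts gives

$$\int A(r)e^{-rz}\,dr=\frac{A(0)}z+O\Big(\frac{\lambda^{2k-2}}{M\rho^2}\Big).$$

The number $A(0)$ is real. Indeed, by Fourier inversion its imaginary part is $\mathcal D$ applied to

$$-\int_0^\infty\frac{\sin qy}{q}\,e^{-Lq-vq^2/2}\,dq=-\pi\big\{\Psi(y,v)-\tfrac12\big\}=-\pi\big(u-\tfrac12\big),$$

and this does not depend on $v$. Hence

$$\big|\operatorname{Re}\{A(0)/z\}\big|=\frac{|A(0)|L}{\rho^2}\lesssim\frac{\lambda^{2k-2}}{M\rho^2},$$

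because $\lambda L\le1$. This proves (3.8).

Since $(1+v)\lambda\le2M$, the bounds (3.7) and (3.8) supply all the remaining terms of (3.3) and (3.4). □

**PROOF OF THEOREM 3.1.** Functions without arguments are evaluated at $(S,V,u)$. We have

$$\kappa_u=\frac{Ly_u}{\pi\rho^2},\qquad\kappa_s=-\frac L{\pi\rho^2},\qquad\kappa_v=\frac{Ly_v}{\pi\rho^2}=O(\rho^{-2}).$$

Apply Lemma 3.1 to $\varphi=g_u$. By (2.4), $Sg_u-Vg_{us}=1-\kappa_u$. Hence (3.4) gives

$$\frac{\partial\Pi}{\partial u}=\frac{y_u}{\pi\rho^2}\,\{L+O(1)\}. \tag{3.9}$$

Next fix $J$ and put $\beta=2\sum_{j\in J}d_j=O(1)$. If $I$ meets $J$, then $S_I$ and $V_I$ do not depend on $x_J$. Otherwise $\partial S_I/\partial x_J=1$ and $\partial V_I/\partial x_J=\beta+O(1/n)$. Therefore

$$-\frac{\partial\Pi}{\partial x_J}=g(S_J,V_J,u)+\sum_{I\cap J=\emptyset}x_I\,\big\{g_s+(\beta+O(1/n))g_v\big\}(S_I,V_I,u).$$

By (3.3), each of the following changes costs $O(\rho^{-2})$:

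- replacing the first term by $g$;
- dropping the $O(1/n)$, since $\sum_I|x_I|\le n$;
- extending the sum to all $I$, since $\sum_{I\cap J\ne\emptyset}|x_I|\le m$.

Now apply Lemma 3.1 to $\varphi=g_s+\beta g_v$. Differentiating (2.4) in $s$ and in $v$ shows that

$$g+S\varphi-V\varphi_s=-\kappa_s+\beta(g_s-\kappa_v).$$

Using (3.3) once more, we conclude that

$$-\frac{\partial\Pi}{\partial x_J}=\frac1{\pi\rho^2}\,\{L+O(1)\}. \tag{3.10}$$

The $O(1)$ terms in (3.9) and (3.10) are bounded independently of $L$. Choose $L_m\ge1$ so that they are at most $L_m/2$ in absolute value. Then $\Pi$ is strictly increasing in $u$ and strictly decreasing in each $a_J$. As $u$ tends to $0$ or $1$, $|y(V_I,u)|\to\infty$, so every $g(S_I,V_I,u)$ tends to zero. Thus $\Pi$ has limits $0$ and $1$, which proves (i).

Put $\eta=y(V,Q)-S$. Then (3.9) is the stated bound on its density. Each tail of $\eta$ beyond $\tau>0$ has probability at most $3L/(2\pi\tau)$, and $\eta$ is the $U$-quantile of its own law. Hence $|\eta|\le B$. Fourier inversion gives

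$$|\Psi(x,v)-\Phi(x/\sqrt v)|\le\frac1\pi\int_0^\infty Le^{-vq^2/2}\,dq=\frac L{\sqrt{2\pi v}}.$$

So the left side of (3.1) is at most $(L+B)/\sqrt{2\pi V}\le B/\sqrt V$. This proves (ii).

Finally, under the assumption of (iii), $x_I$ is independent of $(S_I,V_I)$. Therefore

$$P(Q\le u)=E\,\Pi(u\mid a)=u-\sum_I E x_I\cdot Eg(S_I,V_I,u).$$

Since $g>0$, (iii) follows. □

**PROOF OF THEOREM 3.2.** The function $t\mapsto Q(a(t))$ is nondecreasing and right-continuous. Hence $\{\hat\theta_u\le\theta\}=\{Q(a(\theta))\ge u\}$. The event $\{\hat\theta_u<\theta\}$ differs from $\{Q(a(\theta-))>u\}$ by a null set, because $Q$ has no atoms. Applying Theorem 3.1(iii) to $a(\theta)$ and to $a(\theta-)$ gives (i).

For (ii), note that $Q\ge\frac12$ exactly when $S+\eta\ge0$, that $S=n\Lambda_n(t)/m$, and that $|\eta|\le B$.

For (iii), fix $\tau$ and put $t_n=\theta+\tau/\sqrt n$. By monotonicity and boundedness,

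$$E\{\psi(\cdot\,;t_n)-\psi(\cdot\,;\theta)\}^2\le2|\Lambda_F(t_n)|\to0 .$$

The variance of a $U$-statistic is at most $m/n$ times the second moment of its kernel (Hoeffding, 1948). Therefore

$$\sqrt n\,\Lambda_n(t_n)=\sqrt n\,\Lambda_n(\theta)+\tau\Lambda_F'(\theta)+o_p(1).$$

The same variance bound, applied given $X_i$, shows that $d_i$ computed from $a(t_n)$ differs from $E[\psi(\cdot\,;\theta)\mid X_i]$ by $o(1)$ in $L^2$. Hence $V/n\to_p\zeta$, and (3.1) gives

$$Q(a(t_n))=\Phi\Big(\frac{\sqrt n\,\Lambda_n(\theta)+\tau\Lambda_F'(\theta)}{m\sqrt\zeta}\Big)+o_p(1).$$

The left sides of the last two displays are monotone in $\tau$, so both relations hold uniformly on compact sets of $\tau$. Also $\sqrt n\,\Lambda_n(\theta)\to_dN(0,m^2\zeta)$. Solving for the crossing points gives (iii). □

**PROOF OF COROLLARY 3.1.** Use the score $\mathbf 1\{h\le t\}-\frac12$. At $u=\frac12$ we have $y=0$, so $g$ is even in $s$ and $\Pi(\frac12\mid-a)=1-\Pi(\frac12\mid a)$. Let $b_n>\frac12$ be the value of $\Pi(\frac12\mid\cdot)$ at the constant array $-\frac12$. As $t$ increases, $\Pi(\frac12\mid a(t))$ decreases from $b_n$ to $1-b_n$, by jumps at the values (1.1).

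Draw $U$ uniformly from $(1-b_n,b_n)$ instead of $(0,1)$. Then $\hat\theta_{1/2}$ is one of the values (1.1), and

$$P(\hat\theta_{1/2}\le t)=\frac12+\frac{\frac12-E\,\Pi(\frac12\mid a(t))}{2b_n-1}.$$

By Theorem 3.1(iii), this is at least $\frac12$ for $t=\theta$ and at most $\frac12$ for $t<\theta$. So the estimator is median-unbiased. By Theorem 3.1(ii), $b_n\to1$. We have thus conditioned $U$ on an event whose probability tends to one, and Theorem 3.2(iii) still applies. □

## 4. The *L*-functionals that are generalized *M*-functionals

For a nonzero finite signed measure $\mu$ on $(0,1)$, put

$$T_\mu(F)=\int F^{-1}(u)\,\mu(du).$$

The generalized $L$-functionals are the parameters $T_\mu(H_F)$. Section 3 covers two kinds of weight, for every kernel.

- If $\mu=c\,\delta_p$, then $T_\mu(H_F)$ is a quantile of the kernel $ch$.
- Suppose $\mu$ has a polynomial density and $h$ is bounded. The integral $\int H_F^{-1}(u)\,ju^{j-1}du$ is the expected maximum of $j$ independent kernel values. Hence $T_\mu(H_F)$ is the mean of a symmetric kernel $\tilde h$ with $\sup|\tilde h|<C$, for some $C$. It is the unique root of the score $(t^*-\tilde h)/(2C)$, where $t^*$ is $t$ truncated to $[-C,C]$.

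No other weight works, even for $h(x)=x$ and a small model. Let $\mathcal F_0$ be the class of distributions on $[0,1]$ with a continuous positive density. Let $\Delta$ be the interior of the interval $T_\mu(\mathcal F_0)$.

**THEOREM 4.1.** *Suppose that $\mu$ is not concentrated at one point and does not have a polynomial density. Then the following hold for every $n$.*

(i) *Let $t\in\Delta$ and let $\varphi$ be Lebesgue integrable on $[0,1]^n$. If $E_F\varphi=0$ for all $F\in\mathcal F_0$ with $T_\mu(F)=t$, then $E_F\varphi=0$ for all $F\in\mathcal F_0$. In particular, every similar test of $T_\mu(F)=t$ has constant power on $\mathcal F_0$.*

(ii) *On $\mathcal F_0$, $T_\mu$ is not the unique root of a score of degree $n$. Nor is it the unique minimizer of $t\mapsto E_F\,\ell(X_1,\dots,X_n;t)$ for a loss $\ell$ that is integrable for each $t$.*

(iii) *Any exact bound for $T_\mu$ over $\mathcal F_0$, at any level, lies in $\Delta$ with probability zero.*

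Put $K(u)=\mu((0,u])$, with $K(1)$ the total mass. Let $\nu_F$ be the image of Lebesgue measure on $[0,1]$ under $F$. Then $F^{-1}(u)=\nu_F([0,u))$, and so

$$T_\mu(F)=K(1)-\int K\,d\nu_F. \tag{4.1}$$

Every probability measure $\nu$ on $[0,1]$ is of the form $\nu_F$: take $F$ on $[0,1)$ to be the right-continuous quantile function of $\nu$. By bounded convergence, $T_\mu$ is weakly continuous at $F$ whenever $\nu_F$ and $\mu$ have no common atom. In particular, it is continuous on $\mathcal F_0$. Since $K$ is not constant on its continuity points, $\Delta$ is not empty.

Call $t\in\Delta$ *separable* if the following holds for every small $\varepsilon>0$. There is an integrable $\varphi$ on $[0,1]^n$ such that $E_F\varphi$ is not identically zero on $\mathcal F_0$, but vanishes somewhere on each segment in $\mathcal F_0$ that joins $\{T_\mu<t-\varepsilon\}$ to $\{T_\mu>t+\varepsilon\}$.

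**LEMMA 4.1.** *Suppose that some $t\in\Delta$ is separable. Let $u^*\in(0,1)$ belong to the support of $\mu$, and let $u^\circ\in(0,1)$ differ from $u^*$. Then $u^\circ$ lies in an open interval $G$ with the following property. For every $k$ there is a nonzero polynomial $R_k$ of degree at most $n$ such that*

$$R_k\big(K(u_1)+\cdots+K(u_k),\,u_1,\dots,u_k\big)=0 \tag{4.2}$$

*for all continuity points $u_1<\cdots<u_k$ of $K$ in $G$.*

**PROOF.** We use a compactness principle twice. A sequence of nonzero polynomials of degree at most $n$ on $\mathbb R^d$ has, after normalization, a subsequence converging to a nonzero polynomial. The limit has a zero on every compact segment on which all sufficiently late members of the sequence have one.

Let $w\mapsto F_w$ be an affine family of distributions on $[0,1]$, indexed by an open convex subset of $\mathbb R^d$. We claim that some nonzero polynomial of degree at most $n$ has a zero on $[w,w']$ whenever $T_\mu$ is weakly continuous at $F_w$ and $F_{w'}$ and

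$$T_\mu(F_w)<t<T_\mu(F_{w'}).$$

To see this, take $\varphi_l$ corresponding to $\varepsilon=1/l$, and $F_l^*\in\mathcal F_0$ with $E_{F_l^*}\varphi_l\ne0$. Smooth $F_w$ by a Markov kernel that produces continuous densities and tends weakly to the identity as $l\to\infty$. Then mix the result with $F_l^*$, giving $F_l^*$ a weight in $(0,1/l)$. The new family is affine in $w$, lies in $\mathcal F_0$, and converges weakly to $F_w$. For all but finitely many choices of the weight, the mean of $\varphi_l$ is a nonzero polynomial in $w$, of degree at most $n$. The compactness principle proves the claim.

By (4.1), and because $t\in\Delta$, each of the sets $\{K<K(1)-t\}$ and $\{K>K(1)-t\}$ has positive Lebesgue measure. Choose a continuity point of $K$ in each, say $b_1$ and $b_2$, different from $u^*$ and $u^\circ$. Choose continuity points $c_1<c_2$ near $u^*$ with $K(c_1)\ne K(c_2)$. Choose $G\ni u^\circ$. We can arrange that $[c_1,c_2]$, the closure of $G$, and $\{b_1,b_2\}$ are pairwise disjoint.

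For small $\varepsilon>0$, for $|s|<\varepsilon^{-1/2}$, and for $u_1<\cdots<u_k$ in $G$, put

$$\nu=\nu_\varepsilon+\varepsilon\,\mathrm{Unif}[c_1+\varepsilon s,\;c_2+\varepsilon s]+\varepsilon^2\sum_{j=1}^k\delta_{u_j}.$$

Here $\nu_\varepsilon$ is the positive measure on $\{b_1,b_2\}$ of mass $1-\varepsilon-k\varepsilon^2$ for which

$$\int K\,d\nu_\varepsilon+\frac{\varepsilon}{c_2-c_1}\int_{c_1}^{c_2}K(u)\,du=K(1)-t .$$

The pieces of $\nu$ keep their masses and their order as the parameters vary. So the corresponding $F$ is affine in $(s,u_1,\dots,u_k)$. The functional $T_\mu$ is weakly continuous at $F$ when the $u_j$ are continuity points of $K$. By (4.1), as $\varepsilon\to0$,

$$\frac{t-T_\mu(F)}{\varepsilon^2}\to cs+\sum_jK(u_j),\qquad c=\frac{K(c_2)-K(c_1)}{c_2-c_1}\ne0 .$$

Apply the claim for each $\varepsilon$, and then the compactness principle. We obtain a nonzero polynomial with a zero on every segment in the $s$-direction that straddles $s=-c^{-1}\sum_jK(u_j)$. It therefore vanishes at that point. Rescaling $s$ gives (4.2). □

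**LEMMA 4.2.** *If (4.2) holds for every $k$, then $K$ is a polynomial on $G$.*

**PROOF.** Take first $k=1$. Outside a finite set of values of $u$, the distinct roots of $R_1(\cdot,u)$ form separated analytic branches. Near any continuity point outside this set, $K$ therefore coincides with a single algebraic function $\alpha$.

Now take $k>n$. The identity $R_k(\sum_j\alpha(u_j),u_1,\dots,u_k)=0$ persists under analytic continuation in each variable separately. If $\alpha$ had a second branch $\tilde\alpha$, the functions

$$\sum_{j\le i}\tilde\alpha(u_j)+\sum_{j>i}\alpha(u_j),\qquad i=0,\dots,k, \tag{4.3}$$

would be $k+1$ distinct roots of $R_k$ in its first argument. This is impossible, so $\alpha$ is rational.

Suppose $\alpha$ had a pole $z_0\in\mathbb C$. Letting $u_j\to z_0$ shows that the leading coefficient of $R_k$ in its first argument is divisible by $u_j-z_0$, for each $j$. Its degree would then be at least $k$, which is again impossible. So $\alpha$ is a polynomial.

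Finally, suppose $K$ equals different polynomials $\tilde\alpha$ and $\alpha$ on two subintervals of $G$, taken from left to right. Placing $i$ of the variables in the first subinterval and the rest in the second again produces the $k+1$ roots (4.3). Hence $K$ agrees with one polynomial at all but countably many points of $G$. By right-continuity it does so throughout $G$. □

**PROOF OF THEOREM 4.1.** The support of $\mu$ contains at least two points of $(0,1)$, so every $u^\circ\in(0,1)$ differs from one of them. If some $t\in\Delta$ were separable, the lemmas would show that $K$ is locally a polynomial on $(0,1)$, and hence a polynomial. So no $t\in\Delta$ is separable.

A counterexample $\varphi$ to (i) would make $t$ separable, by continuity of $T_\mu$ along segments.

For a score with unique root $T_\mu$, take $\varphi=\psi(\cdot\,;t)$. Its mean is nonnegative where $T_\mu\le t$ and nonpositive where $T_\mu>t$. By uniqueness of the root, it is not identically zero. For a loss, take $\varphi=\ell(\cdot\,;t-\varepsilon)-\ell(\cdot\,;t+\varepsilon)$. Its mean is negative where $T_\mu=t-\varepsilon$ and positive where $T_\mu=t+\varepsilon$. In either case $t$ would be separable. This proves (ii).

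For (iii), the mean of (2.2) is nonnegative where $T_\mu\le t$ and nonpositive where $T_\mu>t$. As $t$ is not separable, this mean vanishes identically. Thus $P_F(\hat\theta\le t)=1-u$ for all $t\in\Delta$, and $P_F(\hat\theta\in\Delta)=0$. □

**REMARK 4.1.** The theorem identifies the weights for which exact inference is available for all bounded kernels. A particular kernel may admit further weights. For example, $h=\max(x_1,x_2)$ with $K(u)=\sqrt u$ gives the mean of $F$. We do not classify such pairs. The theorem also concerns $T_\mu$ on its own: expected shortfall is elicitable jointly with a quantile (Fissler and Ziegel, 2016).

## 5. Complements

*Two samples.* Theorem 3.1 does not require identically distributed observations. Given independent samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$, take $m=2$ and $n=n_1+n_2$. Give the value zero to pairs within a sample, and for $0\le t\le1$ set

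$$a_{ij}=t-\mathbf 1\{X_i<Y_j\}-\tfrac12\mathbf 1\{X_i=Y_j\}.$$

Then $Q$ is exactly uniform whenever $P(X<Y)+\frac12P(X=Y)=t$, whatever the two populations and sample sizes. The one-sided tests are unbiased.

The ratio $S/\sqrt V$ is the Mann–Whitney statistic Studentized by its row and column sums, in the manner of Fligner and Policello (1981) and Brunner and Munzel (2000). If $n_1\asymp n_2$ and the statistic is nondegenerate, (3.1) shows that $Q$ is within $O_p(n^{-1/2})$ of its normal $p$-value. The nonparametric Behrens–Fisher problem thus has an exactly similar randomized test with the same local asymptotic power as the large-sample test.

*Other parameters.* Theorem 3.2 applies to Kendall's tau at any value and to quantiles of $|X_1-X_2|$. It also applies, with no symmetry assumption, to the median of $(X_1+\cdots+X_m)/m$, the target of Serfling's generalized Hodges–Lehmann estimator. Theorem 3.1(iii) covers bounded dyadic data as well, provided each entry is independent of the entries that involve neither of its units.

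*Boundedness and randomization.* Boundedness of the score cannot simply be dropped, by the theorem of Bahadur and Savage (1956). Randomization is already needed for the sign test to attain an arbitrary level. For a sample from a continuous distribution on the line, $\Pi$ depends only on the order statistics, so the independent vector of ranks can generate $U$ on a grid of $n!$ points. This changes each one-sided coverage probability by at most $1/n!$.

*Computation.* By inclusion and exclusion, all pairs $(S_I,V_I)$ can be found in $O(n^{m+1})$ operations for fixed $m$. Each term of (2.5) then requires one quantile and one integral of the function $f$. We have not evaluated the constant $L_m$, and an implementation would need a numerical value. The identity $E\,\Pi(u\mid a)=u$ under the null hypothesis holds for every $L$. The condition $L\ge L_m$ serves only to secure parts (i) and (ii) of Theorem 3.1 for every array.
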